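# Unbiased Teachers Under Bandwidth Budgets: A Sharp Clip-Level Threshold for Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, sites upload logits and a hub trains a student on the softmax of their average, the teacher. Dithered rounding delivers the average logits without bias, but not the teacher. We ask how many bits per site give the hub an exactly unbiased label when every message has a hard length cap. For $K\ge2$ sites with logits in $[-L,L]$ over $V$ tokens, the answer changes abruptly at the clip level

$$L_K=K\operatorname{arsinh}\tan\frac{\pi}{2K},$$

which decreases from $2\log(1+\sqrt2)$ at $K=2$ to $\pi/2$. Below $L_K$, a number of bits independent of $V$ suffices. At $L_K$ the cost has order $\log V$, and above it the cost has order $V$. The upper bounds use one message per site, and the lower bounds allow arbitrary interaction. The same three laws hold with tolerated bias $\varepsilon$, once $V$ is replaced by $\min\{V,\log(1/\varepsilon)\}$. We also show that two extra bits per logit remove all bias from a standard dithered codec with a sufficiently fine grid.

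## 1 Introduction

Sites that cannot share data or parameters can still train one language model by sharing predictions. In Federated Probe-Logit Distillation (FPLD; Dubey and Huo, 2026a), each of $K$ nodes evaluates its logits on a public text, called a probe. A hub averages these rows and fits a student to their softmax. The rows travel through the *gauge+dither* codec, which centers them and rounds them on a $b$-bit grid over $[-L,L]$ with a shared random offset. Its Kullback–Leibler (KL) cost is at most $L^2/[6K(2^b-1)^2]$, whatever the vocabulary size $V$.

The message, however, has $bV$ bits, and the label it produces is biased, because the softmax is nonlinear. Noise in the labels averages out over training, whereas bias persists. We therefore ask whether a message of fixed length can give an exactly unbiased label, and whether that length must grow with $V$.

The answer depends on one angle. A node whose contribution to the pooled logit lies in $[-h,h]$ is assigned the angle $\arctan\sinh h$. A fixed number of bits serves every vocabulary exactly when the nodes' angles sum to less than a right angle.

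**Contributions.**

1. **The cost of an unbiased teacher has a sharp threshold (Section 4.1).** For every number of nodes and all logit ranges, equal or not, we determine the order of growth of the optimal message length. It is constant, logarithmic, or linear (Theorem 4.1).
2. **The same threshold governs the error floor (Section 4.2).** At a budget of $B$ bits, the best floor over large vocabularies is zero, doubly exponentially small in $B$, or exponentially small in $B$ (Corollary 4.3).
3. **Two more bits per logit make gauge+dither exactly unbiased (Section 4.3).** This holds for grid steps up to $0.446$, which includes FPLD's 8-bit setting at $L=40$ (Theorem 4.4).

To our knowledge, the threshold and its three rates are new even for two nodes. The results are theoretical, and we make no claim about measured perplexity.

## 2 Problem formulation

### 2.1 Motivating application

Distillation sees a random label only through its mean. For a label $\hat p$ and a full-support student prediction $\pi$,

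$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,\pi)=\mathrm{KL}(\mathbb E\hat p\,\|\,\pi)+\text{a term free of }\pi. \tag{1}$$

An unbiased label thus leaves the expected objective unchanged up to a constant. A token drawn from it is also an exact sample from the teacher. Unbiased labeling and exact sampling have the same cost, since a sampled token is itself an unbiased one-hot label.

Gauge+dither is biased already for $V=2$. Let every row be $(L,-L)$ and let $b\ge2$. The decoded logit gap is random and positive, with mean $2L$. The logistic function is strictly concave on the positive axis, so the first token's probability is underestimated on average.

### 2.2 Setting

**Rows and teacher.** Node $j\in\{1,\dots,K\}$ holds a row $z_j\in[-h_j,h_j]^V$, where $h_j>0$. Put

$$w_v=\exp\Bigl(\sum_j z_{jv}\Bigr),\qquad Z=\frac1V\sum_v w_v,\qquad p_v=\frac{w_v}{VZ}.$$

The distribution $p$ is the *teacher*. In FPLD, $z_j$ is the centered logit row divided by $K$, so $h_j=L/K$. Other choices of $h_j$ cover weighted averages and temperatures. We write

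$$H=\sum_jh_j,\qquad \Lambda=e^{2H},\qquad \varphi_j=\arctan\sinh h_j,\qquad \varphi=\sum_j\varphi_j,$$

and call $\varphi$ the *total angle*. Note that $\cos\varphi_j=1/\cosh h_j$ and $\sin\varphi_j=\tanh h_j$. The uniform distribution is $u$, the point mass at $v$ is $\mathbf e_v$, and $\log$ is the natural logarithm.

**Codecs.** All parties share randomness that is independent of the rows. In a *$B$-bit codec*, each node sends one $B$-bit message, and the hub outputs a probability vector $\hat p$. The *bias* is the supremum, over all rows, of the total-variation distance between $\mathbb E\hat p$ and $p$. Let $B_\varepsilon(V)$ be the least $B$ that permits bias at most $\varepsilon$.

**Interactive protocols.** Our lower bounds allow more. The hub may repeatedly choose a node, which answers with one bit depending on its row, the randomness, and all earlier bits. The downlink is free, and the total uplink may never exceed $T$ bits. A $B$-bit codec is a special case with $T=KB$.

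### 2.3 Problems

- **P1.** *How does the cost of an unbiased, or nearly unbiased, teacher grow with the vocabulary?*
- **P2.** *What error floor does a fixed budget impose?*
- **P3.** *Can the bias of gauge+dither be removed cheaply?*

## 3 Method: two unbiased codecs

The first codec inspects a few random tokens and suits small ranges. The second supplements an ordinary quantizer and works at any range.

### 3.1 The trial codec

A *trial* costs each node one bit. The parties draw a shared uniform token $v$. Independently, each node rounds $e^{z_{jv}}$ at random to $e^{-h_j}$ or $e^{h_j}$, preserving its mean, and reports the outcome. The hub multiplies the rounded values to get $W\in[e^{-H},e^H]$, with $\mathbb E[W\mid v]=w_v$.

**Definition 3.1 (Trial codec).** Suppose the hub holds a real random variable $\hat R$, intended as an estimate of $1/Z$. Independently of it, run $N+2$ independent trials $(v_1,W_1),\dots,(v_N,W_N),(v',W'),(v'',W'')$. Set $G_0=1$ and $G_l=\prod_{k\le l}(1-e^{-H}W_k)$. Output

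$$\hat p=\sum_{l=1}^N(G_{l-1}-G_l)\,\mathbf e_{v_l}+G_Nu+\frac1\Lambda\Bigl(\frac{\mathbf e_{v'}+\mathbf e_{v''}}2-\mathbf e_{v_1}\Bigr)+\frac{G_N\hat R\,(W'-W'')}{2}\,(\mathbf e_{v'}-\mathbf e_{v''}). \tag{2}$$

The first two terms are rejection sampling truncated after $N$ proposals. The last term cancels the truncation bias, and the third moves enough mass onto $v'$ and $v''$ to keep the label nonnegative. Appendix A constructs $\hat R$. For this purpose, each node sends only one rounded complex number.

### 3.2 The parity supplement

Suppose a first message lets both node $j$ and the hub compute a row $\tilde z_j$ with $\|z_j-\tilde z_j\|_\infty\le d_j$, for public constants $d_j>0$. Put $d=\sum_jd_j$, $\eta=e^d-1$, and $q=\operatorname{softmax}(\sum_j\tilde z_j)$, and assume $\eta\le1/4$.

A *residual sign* for token $v$ is generated as follows. Draw a shared $k\ge1$ with probability $d^k/(k!\,\eta)$, and then $k$ shared independent node indices with probabilities $d_j/d$. For each occurrence of its index, node $j$ draws an independent sign with mean $(z_{jv}-\tilde z_{jv})/d_j$. The residual sign is the product of these $k$ signs. Any product of residual signs costs each node one bit, namely the product of its own factors.

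**Definition 3.2 (Parity supplement).** All draws below are independent.

1. For each token $v$, draw a shared $J_v\ge1$ with $\mathbb P(J_v=l)=2^{-l}$. The nodes transmit one residual sign $S_v$ and the product $S'_v$ of $J_v$ further ones.
2. The hub draws $k\ge0$ with probability $(1-2\eta)(2\eta)^k$, and then $k$ tokens from $q$. Let $k_v$ be their multiplicities.
3. The hub outputs

$$\hat p_v=q_v\Bigl[1+\eta\hat A\Bigl(S_v-\sum_{x}q_xS_x\Bigr)\Bigr],\qquad \hat A=\frac{(-1)^k}{1-2\eta}\prod_{x:\,k_x>0}\mathbf 1\{J_x=k_x\}\,S'_x. \tag{3}$$

## 4 Theoretical results

Sections 4.1–4.3 treat P1–P3 in order. Appendices A and B prove the two directions of Theorem 4.1, and Appendix C proves Corollary 4.3 and Theorem 4.4.

### 4.1 The cost of an unbiased teacher (P1)

The total angle decides among three rates.

**Theorem 4.1 (Right-angle law).** *Fix $h_1,\dots,h_K$. For $\varepsilon\in[0,1)$, let $n=\min\{V,\log(1/\varepsilon)\}$, with $n=V$ when $\varepsilon=0$. There are positive constants $c,C,n_0$, depending only on $h_1,\dots,h_K$, such that the following hold.*

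*(i) If $\varphi<\pi/2$, then for every $V$,*

$$B_0(V)\le e^{2H}\bigl(3H+\log(3\sec\varphi)\bigr)+\tfrac12\log_2K+6.$$

*Moreover, $\liminf_{V\to\infty}KB_0(V)\ge\log_2(e^H\sec\varphi)$.*

*(ii) If $\varphi=\pi/2$ and $n\ge n_0$, then $c\log n\le B_\varepsilon(V)\le C\log n$.*

*(iii) If $\varphi>\pi/2$ and $n\ge n_0$, then $cn\le B_\varepsilon(V)\le Cn$.*

*Each lower bound also holds for interactive protocols, with the total uplink $T$ in place of $KB$.*

A single node has $\varphi<\pi/2$ at every range, so the transition comes from pooling. Two nodes are below the threshold exactly when $\sinh h_1\sinh h_2<1$. Setting $h_j=L/K$ and solving $\varphi=\pi/2$ gives the statement for FPLD.

**Corollary 4.2 (Critical clip level).** *Fix $K\ge2$ and $L>0$. As $V\to\infty$, the optimal length of an unbiased FPLD message has order $1$ if $L<L_K$, order $\log V$ if $L=L_K$, and order $V$ if $L>L_K$.*

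| $K$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $L_K$ | $2\log(1+\sqrt2)\approx1.763$ | $\tfrac32\log3\approx1.648$ | $\approx1.613$ | $\pi/2\approx1.571$ |

For example, four nodes with $L=1$ need at most 41 bits each, for any vocabulary. For fixed $K$, the two bounds in (i) show that the vocabulary-free cost diverges like $\log(1/(L_K-L))$ as $L$ rises to $L_K$.

The two directions of the proof explain the right angle. Below it, an interpolation identity writes $Z$ as $\sec\varphi$ minus $\tan\varphi$ times an average of products of local factors, each of modulus at most one. Then $1/Z$ is a convergent geometric series of such products, and a short message can estimate it.

Above it, we replace each $e^{z_{jv}}$ by a positive-definite $2\times2$ matrix that turns a chosen vector through $\varphi_j$. This produces a signed law on the inputs under which the positive weight $w_v$ has "mean" $\cos\varphi$, which turns negative past a right angle. Tested against that law, the teacher is exponentially large in $V$, while a $T$-bit protocol has size at most $2^T$.

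The hard cap on message length is essential. If only the expected length is charged, then $\Lambda(4H+1)+2$ bits give an unbiased label for every $V$ and every total angle (Remark A.5).

### 4.2 The floor at a fixed budget (P2)

By (1), an unconstrained student that minimizes the expected objective predicts $\mathbb E\hat p$. The best KL floor at budget $B$ is therefore

$$\mathcal F(B)=\sup_V\ \inf_{B\text{-bit codecs}}\ \sup_{z_1,\dots,z_K}\mathrm{KL}(p\,\|\,\mathbb E\hat p).$$

**Corollary 4.3 (Three floors).** *For all sufficiently large $B$, with positive constants $c,C$ depending only on $h_1,\dots,h_K$:*

- *if $\varphi<\pi/2$, then $\mathcal F(B)=0$;*
- *if $\varphi=\pi/2$, then $\exp(-e^{CB})\le\mathcal F(B)\le\exp(-e^{cB})$;*
- *if $\varphi>\pi/2$, then $e^{-CB}\le\mathcal F(B)\le e^{-cB}$.*

The exponents involve the length $B$ of the whole message, rather than the number $B/V$ of bits per logit.

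### 4.3 Removing the bias of gauge+dither (P3)

Above the threshold a linear cost is unavoidable, but a fine quantizer already pays most of it.

**Theorem 4.4 (Two-bit repair).** *If $d\le\log(5/4)$, the parity supplement uses two bits per token and node, and its output is a probability vector with $\mathbb E\hat p=p$. Consequently, for all $h_1,\dots,h_K$ and $V$,*

$$B_0(V)\le V\bigl(\lceil\log_2(1+4.5H)\rceil+2\bigr).$$

When nothing is clipped, gauge+dither with grid step $\Delta=2L/(2^b-1)$ has $d_j=\Delta/(2K)$. The condition is then $\Delta\le2\log(5/4)\approx0.446$. At $L=40$ and $b=8$ the step is $0.314$, so ten bits per logit give an exactly unbiased teacher for any number of nodes.

## 5 Related work

Earlier results bound the error of a single label, charge expected length, or concern other simulation tasks.

**Federated distillation.** The closest work is that of Dubey and Huo (2026a,b). The second paper proves the rate $K^{-1}2^{-2B/V}$ for quantize-and-average protocols, and obtains an exponent proportional to $KB/(V-1)$ for arbitrary encoders. Those bounds concern $\mathbb E\,\mathrm{KL}(p\|\hat p)$, which counts noise together with bias, so they do not conflict with ours. For a single teacher, Anshumann et al. (2025) advocate sampled labels because they are unbiased.

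**Exact simulation.** Rejection sampling with shared randomness is standard for one sender (Harsha et al., 2010). Brassard et al. (2019) sample exactly from distributed parameters at finite expected cost. Hegazy et al. (2024) prescribe the law of an aggregate quantization error, paying for each coordinate.

Gaps between bounded and expected cost are known elsewhere. They occur when parties hold samples of an unknown distribution (Acharya et al., 2018), and in the simulation of quantum communication (de Gois et al., 2026; Castellano et al., 2026). These works do not treat pooled logits or a transition in their range.

**Techniques.** Several ingredients are borrowed:

- Testing protocols against signed measures is the factorization-norm method (Linial and Shraibman, 2009; Degorre et al., 2011).
- Our signed law is a quasiprobability of the type introduced by Kirkwood (1933) and Dirac (1945), and $\varphi_j$ is an operator angle in the sense of Gustafson (1968).
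- Realizing a power series with bounded communication follows Regev and Toner (2009). Randomly truncated series are a standard source of unbiased estimators (see Jacob and Thiery, 2015).
- Lemma A.3 is in the style of M. Riesz's interpolation formula. For equal ranges it is closely related to Turán's problem on the zeros of a polynomial near its maximum on the circle (Hyltén-Cavallius, 1955).
- Thresholds for norm-controlled inversion in other Banach algebras were studied by Nikolski (1999).

## 6 Discussion

Whether an unbiased teacher can be sent at a cost independent of the vocabulary is decided by whether the total angle is below $\pi/2$.

**Practical takeaways.** The clip levels used for raw language-model logits lie far above $L_K$. There an exact label needs a linear number of bits, and the parity supplement provides one. The upper bound in Theorem 4.1(i) also applies to deviations from a public distribution $q$, such as a broadcast student. If $p_v\propto q_vw_v$, draw the trial tokens from $q$, and use $u=q$ and $Z=\sum_vq_vw_v$ in the same proof.

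**Limitations and outlook.** The bounds hold in the worst case over rows and treat each probe separately. They do not cover joint coding across probes under a parametric model. The constants in parts (ii) and (iii) are far apart, and the exact cost per token above the threshold remains open. We assume ideal shared randomness and real arithmetic. Unbiased labels can also be noisier than biased ones, and we have not optimized their variance.

## References

- Acharya, Canonne, and Tyagi (2018). Distributed simulation and distributed inference. arXiv:1804.06952.
- Anshumann et al. (2025). Sparse logit sampling: Accelerating knowledge distillation in LLMs. *ACL*.
- Brassard, Devroye, and Gravel (2019). Remote sampling with applications to general entanglement simulation. arXiv:1807.06649.
- Castellano, Sekatski, and Brunner (2026). The cost of classically simulating quantum communication is as high as it could be. arXiv:2610.19060.
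- de Gois, Santos, and Vieira (2026). Quantum communication and Bell nonlocality require infinite classical communication to simulate. arXiv:2609.04182.
- Degorre, Kaplan, Laplante, and Roland (2011). The communication complexity of non-signaling distributions. arXiv:0804.4859.
- Dirac (1945). On the analogy between classical and quantum mechanics. *Rev. Mod. Phys.* 17.
- Dubey and Huo (2026a). Federated language models under bandwidth budgets: Distillation rates and conformal coverage. arXiv:2605.09986.
- Dubey and Huo (2026b). Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642.
- Gustafson (1968). The angle of an operator and positive operator products. *Bull. AMS* 74.
- Harsha, Jain, McAllester, and Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.
- Hegazy, Leluc, Li, and Dieuleveut (2024). Compression with exact error distribution for federated learning. *AISTATS*.
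- Hyltén-Cavallius (1955). Some extremal problems for trigonometrical and complex polynomials. *Math. Scand.* 3.
- Jacob and Thiery (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.
- Kirkwood (1933). Quantum statistics of almost classical assemblies. *Phys. Rev.* 44.
- Linial and Shraibman (2009). Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms* 34.
- Nikolski (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49.
- Pólya (1949). Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*
- Regev and Toner (2009). Simulating quantum correlations with finite communication. *SIAM J. Comput.* 39.

## Appendix A. Upper bounds in Theorem 4.1

### A.1 Reduction to the normalizer

A bounded estimate of $1/Z$ yields a label at a cost logarithmic in the bound.

**Lemma A.1 (Trial codec).** *Suppose $|\hat R|\le M$ surely and $\mathbb E\hat R=R$. If $N\ge1$ and $Me^{3H-N/\Lambda}\le1$, then (2) is a probability vector. With $g=1-e^{-H}Z\in[0,1-1/\Lambda]$, its mean is*

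$$\mathbb E\hat p=p+g^N(1-ZR)(u-p).$$

*Proof. Validity.* The entries sum to one by telescoping. The $G_l$ are nonnegative and nonincreasing. Also $G_0-G_1=e^{-H}W_1\ge1/\Lambda$, which absorbs the term $-\mathbf e_{v_1}/\Lambda$. Since $G_N\le e^{-N/\Lambda}$ and $|W'-W''|\le e^H$, the coefficient of the last term has modulus at most $1/(2\Lambda)$. The mass placed on $v'$ and $v''$ by the third term absorbs it.

*Mean.* A trial satisfies $\mathbb EW=Z$ and $\mathbb E[W\mathbf e_v]=Zp$. By independence, the four terms of (2) have means $(1-g^N)p$, $g^Nu$, $0$, and $g^NRZ(p-u)$. ∎

For a function $f$ of the nodes' inputs, let $\|f\|$ be the infimum of all $M\ge0$ for which

$$f(z_1,\dots,z_K)=M\,\mathbb E\prod_jf_j(z_j,U),$$

where $U$ is some random element and the $f_j$ are measurable complex functions with $|f_j|\le1$.

This norm dominates the supremum norm. Independent copies of $U$ show that $\|fg\|\le\|f\|\|g\|$. Choosing a term at random shows that $\|\sum_kf_k\|\le\sum_k\|f_k\|$ for finite or countable sums. The functions of finite norm therefore form a Banach algebra with $\|1\|=1$.

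**Lemma A.2 (One complex number per node).** *Let $f$ be real with $\|f\|<\infty$. With $b=\lceil2+\frac12\log_2K\rceil$ bits per node, the hub can form a real $\hat f$ with $\mathbb E\hat f=f$ and $|\hat f|\le\frac32\|f\|$.*

*Proof.* Take a representation with $M\le1.06\|f\|$, and share $U$. Circumscribe a regular $2^b$-gon about the unit disc. Independently, each node rounds $f_j(z_j,U)$ to a random vertex with that mean. The hub outputs $M$ times the real part of the product of the vertices, which is unbiased.

The vertices have modulus at most $\sec(\pi/(4\sqrt K))$. The function $x^{-2}\log\sec x$ increases on $(0,\pi/2)$, so the product has modulus at most $\sec(\pi/4)=\sqrt2$. Finally, $1.06\sqrt2<3/2$. ∎

### A.2 An interpolation identity

In this subsection $z_j\in[-h_j,h_j]$ is a scalar, $w=\exp(\sum_jz_j)$, and $\mathrm i=\sqrt{-1}$.

**Lemma A.3 (Disc bound).** *If $\varphi<\pi/2$, then $\|w-\sec\varphi\|\le\tan\varphi$.*

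*Proof.* We may assume that $K$ is even. Otherwise, add a node with input fixed at zero, and let its half-width $h_{K+1}$ tend to zero. Write $c_j=\cos\varphi_j$ and $s_j=\sin\varphi_j$.

*Step 1: interpolation points.* Separating even and odd powers of $\rho$ defines real polynomials $Q_0,Q_1$ by

$$\prod_j(c_j+\mathrm is_j\rho)=Q_0(y)+\mathrm i\rho\,Q_1(y),\qquad \rho^2=1+y^2.$$

Their degrees are $K$ and $K-2$. Taking $\rho=1$ gives $Q_0(0)=\cos\varphi$ and $Q_1(0)=\sin\varphi$. Taking $\rho=0$ gives $Q_0(-\mathrm i)=\prod_jc_j$.

For real $y$ and $\rho=\sqrt{1+y^2}$, the product equals $D(y)e^{\mathrm i\vartheta(y)}$, where

$$D(y)=\prod_j\sqrt{1+s_j^2y^2},\qquad \vartheta(y)=\sum_j\arctan(\rho\tan\varphi_j).$$

The function $\vartheta$ is even, and $y\vartheta'(y)>0$ for $y\ne0$. On $[0,\infty)$ it rises from $\varphi<\pi/2$ toward $K\pi/2$, crossing $K/2$ odd multiples of $\pi/2$. Hence $Q_0=D\cos\vartheta$ has $K$ distinct nonzero real roots $y_1,\dots,y_K$.

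Put $\rho_r=\sqrt{1+y_r^2}$ and $P_*(y)=(1-\mathrm iy)Q_1(y)$. At each root,

$$|P_*(y_r)|=D(y_r),\qquad Q_0'(y_r)=-\rho_rQ_1(y_r)\vartheta'(y_r).$$

*Step 2: residues.* Let $P$ be a polynomial of degree at most $K$. The rational function $P(y)/[y(1-\mathrm iy)Q_0(y)]$ is $O(|y|^{-2})$ at infinity, so its residues at $0$, $-\mathrm i$, and the $y_r$ sum to zero. This reads

$$\frac{P(-\mathrm i)}{\prod_jc_j}=\frac{P(0)}{\cos\varphi}-\sum_{r=1}^K\lambda_r\frac{P(y_r)}{P_*(y_r)},\qquad \lambda_r=\frac1{\rho_ry_r\vartheta'(y_r)}>0. \tag{4}$$

Applying (4) to $P=P_*$, which vanishes at $-\mathrm i$, gives $\sum_r\lambda_r=\tan\varphi$.

*Step 3: substitution.* Put $x_j=c_je^{z_j}-1$, which lies in $[-s_j,s_j]$, and take $P(y)=\prod_j(1+\mathrm iyx_j)$. The left side of (4) is then $w$, so

$$w=\sec\varphi-\sum_r\lambda_r\,\frac{D(y_r)}{P_*(y_r)}\prod_j\frac{1+\mathrm iy_rx_j}{\sqrt{1+s_j^2y_r^2}}.$$

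The constant $D(y_r)/P_*(y_r)$ has modulus one. The $j$th factor depends only on $z_j$ and has modulus at most one. The sum therefore has norm at most $\sum_r\lambda_r=\tan\varphi$. ∎

**Lemma A.4 (Critical angle).** *If $\varphi=\pi/2$, then $\|e^{-tZ}\|\le1$ for all $t\ge0$, and $\|1/Z\|\le(V+1)e^H$.*

*Proof. All $t$.* For $0<\beta<1$, the half-widths $\beta h_j$ have total angle $\varphi_\beta<\pi/2$. Lemma A.3 and the exponential series give

$$\|e^{-tw^\beta}\|\le e^{-t\sec\varphi_\beta+t\tan\varphi_\beta}\le1.$$

Since $\|\sum_jz_j\|\le H$, we have $w^\beta\to w$ in norm as $\beta\uparrow1$. Thus $\|e^{-tw}\|\le1$. The first claim follows from $e^{-tZ}=\prod_ve^{-tw_v/V}$.

*Large $t$.* Pólya's (1949) criterion states that a continuous even function is a characteristic function if it equals one at zero, is convex on $[0,\infty)$, and vanishes at infinity. For $a\ge1$, it applies to $y\mapsto e^a\exp(-ae^{|y|})$. So there is a real random variable $Y$ with

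$$\exp(-ae^{|y|})=e^{-a}\,\mathbb Ee^{\mathrm iYy}.$$

Take $a=te^{-H}$ and $y=H+\sum_jz_j\ge0$. The left side becomes $e^{-tw}$, and $e^{\mathrm iYy}$ factors over the nodes. Hence $\|e^{-tw}\|\le\exp(-te^{-H})$ for $t\ge e^H$. It follows that $\|e^{-tZ}\|\le\exp(-te^{-H})$ for $t\ge Ve^H$.

The map $t\mapsto e^{-tZ}$ is norm-continuous. Integrating the two bounds in $1/Z=\int_0^\infty e^{-tZ}dt$ gives $\|1/Z\|\le Ve^H+e^{H-V}$. ∎

### A.3 Assembling the codecs

*Part (i).* Averaging Lemma A.3 over tokens gives $\|Z-\sec\varphi\|\le\tan\varphi$. The geometric series then yields

$$\|1/Z\|\le\frac1{\sec\varphi-\tan\varphi}=\sec\varphi+\tan\varphi\le2\sec\varphi.$$

Lemma A.2 supplies an unbiased $\hat R$ with $M=3\sec\varphi$. Apply Lemma A.1 with $N=\lceil\Lambda(3H+\log M)\rceil$. The label is unbiased, and each node sends $N+2+\lceil2+\frac12\log_2K\rceil$ bits, which is within the stated bound.

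*Part (ii).* With $R=1/Z$, Lemmas A.1, A.2, and A.4 give an unbiased codec with $O(\log V)$ bits. For $\varepsilon>0$, take instead

$$R=\int_0^{t_0}e^{-tZ}dt,\qquad t_0=e^H\log(1/\varepsilon).$$

Then $\|R\|\le t_0$ and $1-ZR=e^{-t_0Z}\in[0,\varepsilon]$. The same lemmas give bias at most $\varepsilon$ with $O(\log\log(1/\varepsilon))$ bits. Use the cheaper of the two codecs.

*Part (iii).* Theorem 4.4 gives an unbiased codec with $O(V)$ bits. For $\varepsilon>0$, Lemma A.1 with $\hat R=0$ and $N=\lceil\Lambda\log(1/\varepsilon)\rceil$ gives bias at most $g^N\le\varepsilon$. Again use the cheaper codec. ∎

**Remark A.5 (Expected length).** Draw a shared $k\ge0$ with probability $\Lambda^{-1}(1-\Lambda^{-1})^k$, and compute $G_k$ from $k$ separate trials. Then $\hat R=e^H(1-\Lambda^{-1})^{-k}G_k$ lies in $[0,e^H]$ and has mean $e^{-H}\sum_kg^k=1/Z$. Since $\mathbb Ek=\Lambda-1$, Lemma A.1 with $N=\lceil4H\Lambda\rceil$ gives an unbiased label at expected length at most $\Lambda(4H+1)+2$.

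## Appendix B. Lower bounds in Theorem 4.1

### B.1 A signed law on the inputs

For $\sigma\in\{\pm1\}^K$, put $\omega(\sigma)=\exp(\sum_jh_j\sigma_j-H)\in(0,1]$. Let $\delta=-e^{-H}\cos\varphi$.

**Lemma B.1 (Signed law).** *There is a function $\nu:\{\pm1\}^K\to[-1,1]$ with two properties.*

*(a) For every $k$ and all $E_1,\dots,E_K\subseteq\{\pm1\}^k$, we have $|\nu^{\otimes k}(E_1\times\dots\times E_K)|\le1$. Here $E_j$ constrains node $j$'s signs across the $k$ copies.*

*(b) The real function $\Psi(t)=\sum_\sigma\nu(\sigma)e^{-t\omega(\sigma)}$ satisfies $|\Psi(t)-1-\delta t|\le t^2$ on $[0,1]$.*

*Proof. Construction.* Let $a_j\in\mathbb R^2$ be the unit vector at angle $\varphi_1+\dots+\varphi_j$, with $a_0$ at angle zero. The matrix $\operatorname{diag}(e^h,e^{-h})$ maps

$$\frac{(e^{-h/2},e^{h/2})}{\sqrt{2\cosh h}}\quad\text{to}\quad\frac{(e^{h/2},e^{-h/2})}{\sqrt{2\cosh h}}.$$

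These are unit vectors with inner product $1/\cosh h$, and $\langle a_{j-1},a_j\rangle=1/\cosh h_j$. An orthogonal change of basis therefore gives complementary orthogonal projections $\Pi_{j,+},\Pi_{j,-}$ such that $A_j=e^{h_j}\Pi_{j,+}+e^{-h_j}\Pi_{j,-}$ maps $a_{j-1}$ to $a_j$. Define

$$\nu(\sigma)=\langle a_0,\Pi_{K,\sigma_K}\cdots\Pi_{1,\sigma_1}a_0\rangle\in[-1,1].$$

*(a)* Each operator $\Pi_j(E_j)=\sum_{s\in E_j}\Pi_{j,s_1}\otimes\dots\otimes\Pi_{j,s_k}$ is an orthogonal projection. The measure of the product set is $\langle a_0^{\otimes k},\Pi_K(E_K)\cdots\Pi_1(E_1)a_0^{\otimes k}\rangle$, which has modulus at most one.

*(b)* For each integer $l\ge0$,

$$\sum_\sigma\nu(\sigma)\omega(\sigma)^l=e^{-lH}\langle a_0,A_K^l\cdots A_1^la_0\rangle.$$

This equals $1$ for $l=0$, and $e^{-H}\langle a_0,a_K\rangle=-\delta$ for $l=1$. It has modulus at most one for every $l$. Expand the exponential in $\Psi$, and use $e^t-1-t\le t^2$ on $[0,1]$. ∎

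### B.2 Testing a protocol

**Lemma B.2 (Test inequality).** *Suppose an interactive protocol has total uplink at most $T$ and bias at most $\varepsilon$. For an integer $1\le m\le V$, let $k$ be the largest even integer with $(k+1)m\le V$. Then*

$$2^T\ge(k+1)\bigl(I_k-2^{Kk}\varepsilon\bigr),\qquad I_k=\int_0^1e^{-3t}\Psi(t)^k\,dt. \tag{5}$$

*Proof. Inputs.* Divide the vocabulary into blocks $\mathcal V_0,\dots,\mathcal V_k$ of size $m$ and a remainder of size $r<2m$. Consider rows for which $z_{jv}=\sigma_j^lh_j$ on $\mathcal V_l$, with $\sigma^l\in\{\pm1\}^K$, and $z_{jv}=h_j$ on the remainder.

Let $\nu_l$ be the signed measure under which $\sigma^l=(1,\dots,1)$ and the other $k$ sign vectors have law $\nu^{\otimes k}$. By Lemma B.1(a), $\nu_l$ has modulus at most one on every set that is a product over the nodes. The absolute values of its weights sum to at most $2^{Kk}$.

*The teacher.* On the support of $\nu_l$,

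$$p(\mathcal V_l)=\Bigl(1+\frac rm+\sum_{l'\ne l}\omega(\sigma^{l'})\Bigr)^{-1}.$$

Writing $1/x=\int_0^\infty e^{-tx}dt$ gives

$$\int p(\mathcal V_l)\,d\nu_l=\int_0^\infty e^{-(1+r/m)t}\,\Psi(t)^k\,dt\ge I_k.$$

The inequality holds because $k$ is even and $r/m<2$.

*The protocol.* Fix all randomness, shared and private. There are at most $2^T$ transcripts $\tau$. The inputs that lead to $\tau$ form a product set $E_\tau$, and on this set the output is a fixed probability vector $\hat p_\tau$. Hence

$$\sum_l\int\hat p(\mathcal V_l)\,d\nu_l=\sum_\tau\sum_l\hat p_\tau(\mathcal V_l)\,\nu_l(E_\tau)\le2^T.$$

Now average over the randomness. Replacing $\mathbb E\hat p(\mathcal V_l)$ by $p(\mathcal V_l)$ changes each of the $k+1$ integrals by at most $2^{Kk}\varepsilon$, which proves (5). ∎

### B.3 The three regimes

*Part (i).* Here $\delta<0$. Take $\varepsilon=0$ and $m=1$, so that $k\ge V-2$. Lemma B.1(b) gives $\Psi(s/k)^k\to e^{\delta s}$ for each $s\ge0$. Substitute $t=s/k$ and apply Fatou's lemma along even $k$:

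$$\liminf_{k\to\infty}kI_k\ge\int_0^\infty e^{\delta s}\,ds=e^H\sec\varphi.$$

Inequality (5) now gives the claim.

*Block size for parts (ii) and (iii).* Let $n$ be large, and take $m=\lceil2KV/n\rceil$. Then $n/(4K)\le V/m\le n/(2K)$. Since also $\varepsilon\le e^{-n}$,

$$\frac n{4K}-3\le k\le\frac n{2K},\qquad 2^{Kk}\varepsilon\le2^{n/2}e^{-n}\le e^{-n/2}. \tag{6}$$

*Part (ii).* Here $\delta=0$. For $0\le t\le(2k)^{-1/2}$, we have $\Psi(t)^k\ge(1-t^2)^k\ge1/2$. Thus $I_k\ge e^{-3}/(2\sqrt{2k})$. By (5) and (6), $2^T$ is at least a positive constant times $\sqrt n$ for large $n$. Therefore $T\ge\frac12\log_2n-O(1)$.

*Part (iii).* A protocol remains valid when the ranges shrink, so we may assume $\pi/2<\varphi\le\pi$. Then $0<\delta\le1$. On $[\delta/4,\delta/2]$, Lemma B.1(b) gives $\Psi(t)\ge1+3\delta^2/16$. Hence

$$I_k\ge\frac\delta4\,e^{-3/2}\Bigl(1+\frac{3\delta^2}{16}\Bigr)^k.$$

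By (5) and (6),

$$T\ge\frac n{4K}\log_2\Bigl(1+\frac{3\delta^2}{16}\Bigr)-O(1)$$

for large $n$. Taking $T=KB$ gives the lower bounds for codecs. ∎

## Appendix C. Proofs for Sections 4.2 and 4.3

*Proof of Corollary 4.3.* The first case is Theorem 4.1(i).

For the upper bounds in the other cases, use the codecs of Appendix A.3 whose lengths depend on $\varepsilon$ but not on $V$. By Lemma A.1, they satisfy $\mathbb E\hat p\ge(1-\varepsilon)p$ coordinatewise. Thus $\mathrm{KL}(p\|\mathbb E\hat p)\le-\log(1-\varepsilon)$. A budget of $B$ bits allows $\varepsilon=\exp(-e^{c'B})$ in the critical case and $\varepsilon=e^{-c'B}$ in the supercritical case, for some $c'>0$.

For the lower bounds, take $n=e^{C'B}$ or $n=C'B$, respectively, with $C'$ large, and take $V\ge n$. By Theorem 4.1, every $B$-bit codec has bias greater than $e^{-n}$. Pinsker's inequality gives $\mathcal F(B)\ge2e^{-2n}$. ∎

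*Proof of Theorem 4.4.* Condition on the first messages and their randomness.

*Residual signs.* Put $\xi_v=\sum_j(z_{jv}-\tilde z_{jv})$. A residual sign for token $v$ has mean

$$\mu_v=\sum_{k\ge1}\frac{d^k}{k!\,\eta}\Bigl(\frac{\xi_v}d\Bigr)^k=\frac{e^{\xi_v}-1}\eta\in[-1,1].$$

With $\bar\mu=\sum_vq_v\mu_v$, the teacher is

$$p_v=q_v\,\frac{1+\eta\mu_v}{1+\eta\bar\mu}=q_v\Bigl[1+\eta\,\frac{\mu_v-\bar\mu}{1+\eta\bar\mu}\Bigr]. \tag{7}$$

*The reciprocal.* Given the hub's $k$ tokens, the product in (3) has mean $\prod_x2^{-k_x}\mu_x^{k_x}$, by independence across tokens. Averaging over the tokens gives $2^{-k}\bar\mu^k$. Averaging over $k$ then gives

$$\mathbb E\hat A=\sum_{k\ge0}(-\eta\bar\mu)^k=\frac1{1+\eta\bar\mu}.$$

Since $\hat A$ is independent of the signs $S_v$, comparing (3) with (7) shows that $\mathbb E\hat p=p$.

*Validity.* The entries of (3) sum to one. They are nonnegative because $\eta\le1/4$, $|\hat A|\le2$, and $|S_v-\sum_xq_xS_x|\le2$. Each node sends one bit for $S_v$ and one for $S_v'$.

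*General ranges.* Divide $[-h_j,h_j]$ into $\lceil H/\log(5/4)\rceil\le1+4.5H$ equal cells, and round each entry to the midpoint of its cell. We may then take $d_j=h_j\log(5/4)/H$, so that $d=\log(5/4)$. Adding the two parity bits gives the stated bound. ∎
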